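# Sparse identification of polynomials in many variables: worst-case data requirements and exact basis function selection

Claude

*Autonomous unpublished manuscript*

Abstract— **A polynomial in $N$ variables, with at most $s$ unknown monomials and degree at most $d$ in each variable, is to be identified on the unit cube. The experimenter chooses the data points, and the noise is unknown but bounded. This paper studies how many data are needed to guarantee a small $L_p$ error. For the uniform norm and fixed $s$, a design chosen in advance needs on the order of $(N\log 2d)^{\lfloor\log_2 2s\rfloor}$ points to make the noise amplification independent of $N$ and $d$, and an explicit design attains this order. For fixed $p<\infty$ and fixed $d$, an amplification polynomial in $s$ is obtained from a number of data polynomial in $s$ and almost linear in $N$. For the product of data and amplification, the exponent of $s$ is of order $\log p$, and no smaller order holds for all $N$. For fixed $p<\infty$ and $d$, an algorithm running in time polynomial in $s$ and $N$ selects exactly the true monomials, provided that every true term exceeds the noise bound, in $L_p$ norm, by a factor polynomial in $s$. The results are applied to the length of experiments on sparse Volterra systems.**

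## I. Introduction

Novara [1] formulates sparse identification as the search for a model with few basis functions and a small error $\|f_0-\widehat f\|_p$. He stresses that, under bounded noise, finitely many data can determine the basis functions exactly. The guarantees in [1] concern the coefficients and, like the test in [2] from which they derive, involve singular values of the regression matrix. They do not say how many data are needed, or how large the error can be away from the data. These questions matter most in the situation of the example in [1], where the system is only known to be polynomial. The dictionary of monomials is exponentially large and far from orthogonal.

The number of data needed for a guaranteed error is a basic quantity of Set Membership theory [3], determined for linear FIR systems in [4], [5]. For sparse polynomials, $2s$ noise-free values suffice [6]. The noise-tolerant methods in [7], [8] evaluate the polynomial at complex roots of unity, which a physical experiment cannot do. At real points, the compressed sensing bounds in [9], [10] use orthonormal polynomials and grow exponentially with the dimension or total degree, unless the support is a lower set. The cost of the learning algorithm in [11] is also exponential in the total degree. On the Boolean cube, where the basis is orthonormal, the uniform-norm sample complexity under random noise was recently found to scale as $Ns^2$ [12]. The Remez inequalities for fewnomials in [13] have constants depending on the degree, and the dimension-free discretizations in [14] use exponentially many points.

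In this paper, three results are obtained for data points chosen in the real cube.

1. In the uniform norm, for fixed $s$ and any degree, the data requirement of a design chosen in advance has order $(\log n)^{\lfloor\log_2 2s\rfloor}$, where $n$ is the dictionary size (Theorem 5). The familiar rule $s\log n$ therefore fails.
2. For fixed $p<\infty$ and $d$, polynomial data and polynomial noise amplification are achievable. The exponent of $s$ in their product grows as $\log p$ (Theorem 4).
3. For fixed $p<\infty$ and $d$, exact basis function selection takes polynomial time when each true term has a polynomially large signal-to-noise ratio (Theorem 3). No bound on the total degree is needed.

The last two results rest on a conditioning bound for any tensor-product dictionary, independent of the number of variables (Theorem 1).

Some ingredients have precedents. For $d=1$, the design and the extremal polynomials of Theorem 5 are those used for noise-free interpolation over $GF(2)$ in [15], [16]. The multilinear case of inequality (11) essentially follows from the partial identifiers of [17]. Analogues of Theorem 1 for bit-flip noise, in the $\ell_1$ norm, appear in [18], [19]. The trace bound on rank used in Lemma 1 is standard [20].

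## II. Notation and basic notions

The letter $C$ denotes universal constants, which may differ between occurrences, and $\log$ is the natural logarithm. For $\alpha\in\{0,\dots,d\}^N$, with $d\ge1$, write $x^\alpha=\prod_i x_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$, where $0^0=1$. There are $n=(d+1)^N$ such monomials. The set of real polynomials
$$f(x)=\sum_\alpha a_\alpha x^\alpha$$
with at most $m$ non-zero coefficients is denoted by $\mathcal P_m$.

The norm $\|f\|_p$, $1\le p\le\infty$, refers to the uniform probability measure on $[0,1]^N$. For a finite set $X$, let $\|f\|_X\doteq\max_{x\in X}|f(x)|$.

A coordinate of $x$ is *active* if it differs from 1. For a set of indices $A$, the point $x_A$ agrees with $x$ on $A$ and equals 1 elsewhere. The coordinatewise product is $x\circ z$. Since $(x\circ z)^\alpha=x^\alpha z^\alpha$, every matrix of the form
$$[f(x\circ z)]_{x,z},\qquad f\in\mathcal P_m, \tag{1}$$
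has rank at most $m$.

## III. Problem formulation

An unknown $f_0=\sum_\alpha a^0_\alpha x^\alpha\in\mathcal P_s$ is observed through
$$\widetilde y_k=f_0(\widetilde x_k)+\nu_k,\qquad |\nu_k|\le\varepsilon,\qquad k=1,\dots,L, \tag{2}$$
where $\widetilde x_k\in[0,1]^N$ and $\varepsilon>0$. No bound on the coefficients is assumed.

A *scheme* chooses the points and maps the data to a function $\widehat f$. It is *fixed* if the points are chosen in advance, and *sequential* if each point may depend on earlier outputs. Its *noise amplification* is
$$\Lambda_p\doteq\sup\ \|f_0-\widehat f\|_p/\varepsilon,$$
the supremum being over all $f_0\in\mathcal P_s$ and all admissible noise.

An estimate is *consistent* if it belongs to $\mathcal P_s$ and fits every datum within $\varepsilon$. In that case, $f_0-\widehat f$ belongs to $\mathcal P_{2s}$ and has modulus at most $2\varepsilon$ at the data points.

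*Problem 1:* Determine
(i) which pairs $(L,\Lambda_p)$ are achievable;
(ii) when the monomials of $f_0$ can be selected exactly and efficiently. ■

The noise assumption in [1] is $\|\nu\|_2\le\varepsilon$. All results below also hold under that assumption: it implies (2), and the lower bounds use only noise with $\|\nu\|_1\le\varepsilon$.

## IV. Sparse identification and exact basis function selection

The upper bounds start from the following consequence of (1).

*Lemma 1:* Let $f\in\mathcal P_m$ and $x\in[0,1]^N$. Let $A,B$ be independent uniformly random subsets of $\{1,\dots,N\}$, and put $x'=x_A\circ x_{B^c}$. Then
$$\mathbb E f(x')^2\ge f(x)^2/m. \tag{3}$$
The active coordinates of $x'$ are obtained by retaining those of $x$ independently with probability $3/4$.

**Proof.** The matrix $H=[f(x_A\circ x_{B^c})]_{A,B}$ has order $2^N$, rank at most $m$, and constant diagonal $f(x)$. Its trace is bounded in modulus by the sum of its singular values. Cauchy–Schwarz gives
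$$4^Nf(x)^2=(\operatorname{tr}H)^2\le m\sum_{A,B}H_{AB}^2,$$
which is (3). An active coordinate is lost exactly when its index lies in $B\setminus A$. ■

The first application holds for any choice of univariate basis functions.

*Theorem 1:* Let $\mu=\mu_1\otimes\dots\otimes\mu_N$ be a product probability measure. For each $i$, let $\phi_{i,0},\dots,\phi_{i,d}$ be real functions of unit norm in $L_2(\mu_i)$, with Gram matrix $G_i\succeq\lambda I$, where $\lambda>0$. Put $\phi_\alpha(x)=\prod_i\phi_{i,\alpha_i}(x_i)$ and $J=\lceil\log_{4/3}(1/\lambda)\rceil$. If $a$ has at most $m$ non-zero entries, then
$$\Big\|\sum_\beta a_\beta\phi_\beta\Big\|_{L_2(\mu)}^2\ge m^{-J}\max_\alpha a_\alpha^2. \tag{4}$$

**Proof.** The case $J=0$ is orthonormal. Otherwise let $q=(3/4)^J\le\lambda$. The matrix $G_i'=(G_i-qI)/(1-q)$ is positive semidefinite with unit diagonal, so it is the Gram matrix of unit vectors. Let $v_\beta$ be the tensor products of these vectors.

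Let $W$ contain each index independently with probability $q$. Since $G_i$ and $G'_i$ differ by the factor $1-q$ off the diagonal,
$$\langle\phi_\beta,\phi_\gamma\rangle=\langle v_\beta,v_\gamma\rangle\,\Pr\{\beta,\gamma\text{ agree on }W\}.$$
The left side of (4) is therefore the expectation of a sum of squared norms, one for each class of exponents agreeing on $W$. Fix $\alpha$ and keep only its class. This gives the lower bound $\mathbb E\|g(W)\|^2$, where
$$g(W)=\sum_\beta a_\beta v_\beta\prod_{i:\,\beta_i\ne\alpha_i}z_i,\qquad z_i=\mathbf 1\{i\notin W\}.$$

Each component of $g$ is a polynomial in $z$ with at most $m$ terms, and $W$ is the active set of $z$. By Lemma 1, thinning any set with retention probability $3/4$ reduces $\|g\|^2$, in expectation, by a factor of at most $m$. Starting from the full set, $J$ thinnings produce $W$. At the full set, $g=a_\alpha v_\alpha$, and (4) follows. ■

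The smallest eigenvalue of the full Gram matrix can be $\lambda^N$. Bound (4) does not involve $N$, and it can be evaluated from $N$ small eigenvalue problems. Its exponent has the right order as $\lambda\to0$. Indeed, take two functions per variable with inner product $1-\lambda$. The product of $r$ differences has $m=2^r$ coefficients $\pm1$ and squared norm $m^{1-\log_2(1/\lambda)}$.

Passing from an integral norm to few data is the next difficulty, because monomials of high degree are concentrated on sets of exponentially small measure. It is resolved by sampling several small cubes at the corner $(1,\dots,1)$. For $m\ge2$, define
$$\kappa\doteq\lceil 8d\log m\rceil,\qquad w(q)\doteq(128d+2q/\kappa)^{2\kappa}.$$

*Theorem 2:* For every $m\ge2$ there is a set $X\subset[0,1]^N$ with
$$|X|\le m^{Cd}N\log\log(16N)$$
such that, for all $f=\sum_\alpha a_\alpha x^\alpha\in\mathcal P_m$ and all $\alpha$,
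$$|a_\alpha|\le w(|\alpha|)\,\|f\|_X. \tag{5}$$
The random construction below succeeds with probability at least $1-2^{-N}$. Its coordinates have $O(\kappa\log(2dN))$ bits.

**Proof.** Let $\tau_0=(64d)^{-2}$ and $\tau_{j+1}=\tau_j^2$. Let $j_0$ be the first index with $\tau_{j_0}dN\le1$, so that $j_0+1\le C\log\log(16N)$. Write $\|\cdot\|_{p,\tau}$ for the norm of the uniform probability measure on $[1-\tau,1]^N$.

For a non-zero $f\in\mathcal P_m$, put
$$S=\max_{j\ge0}\max_\beta\ |a_\beta|\,\tau_j^{\kappa}e^{-\tau_j|\beta|}. \tag{6}$$
Since $|\beta|\le dN$, the maximum is attained at some $j\le j_0$. Denote that scale by $\tau$.

*Step 1: lower bound on the second moment.* The orthonormal Legendre polynomials on $[1-\tau,1]$ are $\sqrt{2l+1}\,P_l((2x-2+\tau)/\tau)$. By the three-term recurrence, the coefficients of $P_l$ have absolute sum at most $3^l$. Hence the monomial coefficients of a univariate polynomial $g$ of degree at most $d$ have absolute sum at most
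$$(d+1)(12/\tau)^d\|g\|_{2,\tau}\le\tau^{-2d}\|g\|_{2,\tau}.$$
Each monomial has norm at most 1, so the normalized monomials satisfy the hypothesis of Theorem 1 with $\lambda=\tau^{4d}$. Then $J\le16d\log(1/\tau)$ and $m^{-J/2}\ge\tau^\kappa$. Jensen's inequality gives $\|x^\beta\|_{2,\tau}\ge(1-\tau/2)^{|\beta|}\ge e^{-\tau|\beta|}$. Consequently,
$$\|f\|_{2,\tau}\ge S. \tag{7}$$

*Step 2: decay of the Taylor components.* Put $c=1-\tau/2$ and $x_i=c+y_i$, with $y_i$ uniform on $[-\tau/2,\tau/2]$. Let $f_l(y)$ be the homogeneous component of degree $l$ of $f$ in $y$. Set $R=\tau^{-1/4}\ge8$ and $h=R\tau$.

For complex $\zeta$ with $|\zeta|=R$, the variable $\omega=\zeta y_i/c$ is symmetric, and $|\omega|\le h$. Since $|1+\omega|^2\le\exp(2\operatorname{Re}\omega+h^2)$, every integer $0\le b\le d$ satisfies
$$\mathbb E|c+\zeta y_i|^{2b}\le\exp(-b\tau+bh^2+2b^2h^2)\le e^{-b\tau/2}.$$
The last inequality uses $3dh^2=3d\tau^{3/2}\le\tau/2$. By independence and the triangle inequality, the $L_2$ norm of $y\mapsto f(c\mathbf 1+\zeta y)$ is at most
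$$\sum_\beta|a_\beta|e^{-\tau|\beta|/4}\le\sum_\beta|a_\beta|e^{-\tau^2|\beta|}\le mS\tau^{-2\kappa}\le S\tau^{-3\kappa}.$$
Here (6) has been applied at the next scale $\tau^2$. With $K=12\kappa$, Cauchy's formula yields
$$\|f_l\|_{2,\tau}\le SR^{K-l}. \tag{8}$$

*Step 3: upper bound on the fourth moment.* A polynomial $P$ of total degree at most $l$ satisfies the hypercontractive estimate $\|P\|_{4,\tau}\le4^l\|P\|_{2,\tau}$.

To check this, let $T$ multiply the univariate Legendre component of degree $l$ by $4^{-l}$. If $g$ has mean zero, so has $Tg$. Moreover $|P_l|\le1$ on $[-1,1]$ gives
$$M^2\doteq\|Tg\|_{\infty,\tau}^2\le\|g\|_{2,\tau}^2\sum_{l\ge1}(2l+1)16^{-l}\le\|g\|_{2,\tau}^2/4.$$
For any constant $b$, it follows that
$$\mathbb E(b+Tg)^4\le b^4+8b^2M^2+3M^4\le(b^2+\|g\|_{2,\tau}^2)^2.$$
Thus $T$ is a contraction from $L_2$ to $L_4$. By Minkowski's integral inequality, so is its $N$-fold tensor power. Applying that operator to the preimage of $P$ proves the estimate.

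By (7) and (8), the polynomial $\sum_{l\le K}f_l$ has $L_2$ norm at most $2\|f\|_{2,\tau}$. Therefore
$$\|f\|_{4,\tau}\le2\cdot4^K\|f\|_{2,\tau}+\sum_{l>K}4^lSR^{K-l}\le3\cdot4^K\|f\|_{2,\tau}.$$
The Paley–Zygmund inequality shows that $|f|\ge S/2$ with probability at least $\theta\doteq4^{-4K}/144\ge m^{-Cd}$ on $[1-\tau,1]^N$.

*Step 4: sampling.* The net theorem [21] states the following. For a class of VC dimension $v$, a sample of $C\theta^{-1}(v\log(2/\theta)+\log(1/\delta))$ independent points meets every member of measure at least $\theta$, with probability at least $1-\delta$.

For a given support, the sets $\{|f|\ge t\}$ are unions of two half-spaces in the $m$ monomials, so $v\le Cm$. Apply the theorem to each of the at most $n^m$ supports and each of the $j_0+1$ cubes, with $\delta=2^{-N}n^{-m}/(j_0+1)$. It suffices to draw $m^{Cd}N$ uniform points from each cube. With the stated probability, their union satisfies $\|f\|_X\ge S/2$ for every $f$.

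Given $\alpha$, choose the largest $\tau_j$ with $\tau_j|\alpha|\le\kappa$. Then $\tau_j\ge(64d+|\alpha|/\kappa)^{-2}$. By (6) and $\kappa\ge6$,
$$|a_\alpha|\le2e^\kappa(64d+|\alpha|/\kappa)^{2\kappa}\|f\|_X\le\tfrac12w(|\alpha|)\|f\|_X.$$
Finally, round the coordinates within $[0,1]$ to accuracy $1/(mdNw(dN))$. By the last inequality, each value of $f$ changes by at most $\|f\|_X/2$. This proves (5) for the rounded set. ■

The growth of $w$ is offset by the decay of the norms of the monomials. Define
$$\rho\doteq\min\{p,\ 1+N/\log_2(2s)\}.$$
For $m\ge2s$ and every $\alpha$,
$$w(|\alpha|)\,\|x^\alpha\|_p^{1/2}\le(134\,d\rho)^{2\kappa}. \tag{9}$$
To see this for $\rho=p$, note that
$$\|x^\alpha\|_p=\prod_i(1+p\alpha_i)^{-1/p}\le e^{-|\alpha|/(2pd)},$$
and that $(128d+2u)e^{-u/(8pd)}\le134dp$ for $u=|\alpha|/\kappa$. In the other case, use $\|x^\alpha\|_p\le1$ and $2|\alpha|/\kappa\le N/\log_2(2s)$.

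Inequality (5) allows the classical variable-by-variable approach to sparse interpolation to be carried out with noise at real points.

*Algorithm 1:*

1) Take $X$ from Theorem 2 with $m=s(d+1)$. For all $x,z\in X$ and $i=1,\dots,N$, measure the output $\widetilde y_i(x,z)$ at $(x_1,\dots,x_i,z_{i+1},\dots,z_N)$.

2) Let $E_0$ contain only the empty exponent. For $i=1,\dots,N$:

   a) Put $Q_i=E_{i-1}\times\{0,\dots,d\}$.

   b) For each $z\in X$, find by linear programming coefficients $b_\beta(z)$ such that
   $$\Big|\widetilde y_i(x,z)-\sum_{\beta\in Q_i}b_\beta(z)\,x_1^{\beta_1}\cdots x_i^{\beta_i}\Big|\le\varepsilon\qquad\forall x\in X.$$

   c) Put $E_i=\{\beta\in Q_i:\max_z|b_\beta(z)|>2\varepsilon w(|\beta|)\}$.

3) Return $E_N$ and a polynomial with these exponents that fits the data within $\varepsilon$. ■

*Theorem 3:* Suppose that $X$ satisfies (5) and that every non-zero term of $f_0$ satisfies
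$$\|a^0_\alpha x^\alpha\|_p>4\varepsilon\,(134\,d\rho)^{4\kappa}. \tag{10}$$
Then $E_N=\operatorname{supp}(a^0)$ for every admissible noise, and the returned polynomial is a sparsest model fitting the data within $\varepsilon$. For fixed $d$, the number of data is polynomial in $s$ and $N$, and the running time is polynomial in $s$, $N$ and the bit length of the data. If $p<\infty$ is also fixed, the right side of (10) is at most $\varepsilon$ times a polynomial in $s$.

**Proof.** By (9) and (10), every non-zero coefficient satisfies $|a^0_\alpha|>4\varepsilon w(|\alpha|)^2$. It is shown by induction that $E_i$, for $i\ge1$, is the set of length-$i$ prefixes of the true exponents.

At stage $i$, the set $Q_i$ contains all these prefixes and has at most $m$ elements. Thus
$$f_0=\sum_{\beta\in Q_i}x_1^{\beta_1}\cdots x_i^{\beta_i}\,g_\beta(x_{i+1},\dots,x_N),\qquad g_\beta\in\mathcal P_s.$$
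Each linear program is feasible. Applying (5) to the difference between its solution and the true one gives
$$|b_\beta(z)-g_\beta(z)|\le2\varepsilon w(|\beta|).$$

If $\beta$ is not a true prefix, then $g_\beta=0$ and $\beta$ is discarded. If $\beta$ is a prefix of a true exponent $\alpha$, apply (5) to $g_\beta$. Since $w$ is increasing,
$$\|g_\beta\|_X\ge|a^0_\alpha|/w(|\alpha|)>4\varepsilon w(|\beta|),$$
so $\beta$ is retained. This completes the induction.

The data points include $X$. By (5), each coefficient of any consistent model is within $2\varepsilon w(|\alpha|)$ of $a^0_\alpha$. Such a model therefore contains every true monomial, and none is sparser than $f_0$. The algorithm uses at most $N|X|^2$ data and $N|X|+1$ linear programs, each with at most $m$ unknowns. ■

The same argument gives an a posteriori test of the kind sought in [1]. On a design satisfying (5) with $m\ge2s$, a consistent model is sparsest whenever all its non-zero coefficients satisfy $|\widehat a_\alpha|>2\varepsilon w(|\alpha|)$. Property (5) holds with high probability, but no efficient procedure for checking it is claimed.

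## V. Set Membership optimality analysis

The lower bounds come from partitions of unity by sparse polynomials.

*Lemma 2:* Let $h_1,\dots,h_M$ be non-negative on $[0,1]^N$, with $\sum_jh_j\le1$ and $\|h_j\|_p\ge\gamma$. If all $h_j$ belong to $\mathcal P_s$, every sequential scheme satisfies $L\Lambda_p\ge\gamma M$. If they belong to $\mathcal P_{2s}$, every fixed scheme does.

**Proof.** Consider the points chosen when all outputs are zero. Some $h_j$ has $\sum_kh_j(\widetilde x_k)\le L/M$. Put $h=(\varepsilon M/L)h_j$.

In the first case, both $h$ and $-h$ can produce the zero outputs, with $\|\nu\|_1\le\varepsilon$. In the second, write $2h=f-g$ with $f,g\in\mathcal P_s$. Both can produce the outputs $(f+g)(\widetilde x_k)/2$, with the same noise bound. In either case, two admissible functions at distance $2\|h\|_p$ give the same data. The error on one of them is at least $\|h\|_p\ge\varepsilon\gamma M/L$. ■

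*Theorem 4:* Let $s\ge2$.

(i) There is a fixed design with $L\le s^{Cd}N\log\log(16N)$ on which every consistent estimate satisfies, for all $p\in[1,\infty]$,
$$\Lambda_p\le s^{Cd\log(2d\rho)}.$$

(ii) If $\rho\ge4$, every scheme, fixed or sequential, satisfies
$$L\Lambda_p\ge\big(\lfloor\sqrt\rho\rfloor/e\big)^{\lfloor\log_2s\rfloor}.$$

**Proof.** (i) Take $X$ from Theorem 2 with $m=2s$. By (5), (9) and $\|x^\alpha\|_p\le1$, each of the at most $2s$ terms of $f_0-\widehat f$ has $L_p$ norm at most $2\varepsilon(134d\rho)^{2\kappa}$. Sum these bounds.

(ii) Let $r=\lfloor\log_2s\rfloor$ and $u=\lfloor\sqrt\rho\rfloor$. Since $u\le\rho-1$, one has $ru\le N$. For each $r$-element subset $A$ of $\{1,\dots,ru\}$, define
$$h_A(x)=\prod_{i\in A}(1-x_i)\prod_{i\le ru,\ i\notin A}x_i.$$
These non-negative polynomials have $2^r\le s$ terms. Their sum is at most $\prod_i((1-x_i)+x_i)=1$, and there are $\binom{ru}{r}\ge u^r$ of them. For finite $p$, their norm is $(1+p)^{-ru/p}\ge e^{-r}$, because $u\le\sqrt p$ and $\log(1+p)\le\sqrt p$. For $p=\infty$, it is 1. Lemma 2 concludes the proof. ■

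For fixed $d$ and $\rho\ge9$, the smallest value of $L\Lambda_p$ is therefore $s^{\Theta(\log\rho)}$, up to a factor $N\log\log(16N)$. In particular, for $p=\infty$ no scheme has both $L$ and $\Lambda_\infty$ polynomial in $s$ and $N$, even when $d=1$.

For the uniform norm, the exponent of the data requirement can be determined exactly, and $d$ can be removed from the amplification.

*Theorem 5:* Let $s,d\ge1$, $r=\lfloor\log_22s\rfloor$ and $N\ge r$.

(i) There is an explicit fixed design with $L\le(CsN\log2d)^r$ on which every consistent estimate satisfies
$$\Lambda_\infty\le(2s)^{C\log2s}.$$

(ii) Every fixed scheme satisfies
$$L\Lambda_\infty\ge\binom Nr\Big(\frac{\lfloor\log_22d\rfloor}{4}\Big)^r.$$
For sequential schemes, the same bound holds with $r-1$ in place of $r$.

**Proof.** (i) Let $m=2s$ and $f\in\mathcal P_m$. Let $M_R$ be the maximum of $|f|$ over the points of the cube with at most $R$ active coordinates. The main claim is
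$$\|f\|_\infty\le m^{C\log m}M_r. \tag{11}$$

*Step 1: reduction to $m$ active coordinates.* Let $\alpha^1,\dots,\alpha^m$ list the exponents of $f$, with repetition if necessary. At a point with $x_i=e^{-t_i}$, the value of $f$ depends only on
$$\sum_it_i(\alpha^1_i,\dots,\alpha^m_i)\in\mathbb R^m.$$
By Carathéodory's theorem for cones, the same vector is obtained from a non-negative $t$ with at most $m$ non-zero entries. By continuity, $\|f\|_\infty=M_m$.

*Step 2: removal of a constant fraction.* Apply Lemma 1 at a point attaining $M_R$. By Hoeffding's inequality, $x'$ has more than $7R/8$ active coordinates with probability at most $e^{-R/32}$. Hence
$$M_R^2/m\le M_{\lfloor7R/8\rfloor}^2+e^{-R/32}M_R^2.$$
For $R\ge32\log2m$, this gives $M_R\le\sqrt{2m}\,M_{\lfloor7R/8\rfloor}$. After $O(\log m)$ applications, $R<32\log2m$.

*Step 3: removal of single coordinates.* Let $R>r$ and suppose $M_R>M_{R-1}$. Then $M_R$ is attained at a point $x$ whose active set $U$ has exactly $R$ elements. Consider
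$$H_{AB}=f(x_A\circ x_{U\setminus B}),\qquad A,B\subseteq U.$$
This matrix has rank at most $m$. All its entries have modulus at most $M_R$, with equality on the diagonal. Moreover, $|H_{AB}|\le M_{R-1}$ unless $B\subseteq A$.

If $\binom R{\lfloor R/2\rfloor}>m$, take the principal submatrix indexed by $m+1$ sets of equal size. It is singular, so it cannot be strictly diagonally dominant. Thus $M_R\le mM_{R-1}$.

Otherwise, use $2^R>m$ to choose $v\ne0$ with $Hv=0$. Let $\theta=1/(3R)$, and let $A$ maximize $|v_A|\theta^{|A|}$. Then $|v_B|\le|v_A|\theta^{|A|-|B|}$ for all $B$. Row $A$ of $Hv=0$ gives
$$M_R\le\big((1+\theta)^R-1\big)M_R+(1+3R)^RM_{R-1}.$$
Since $e^{1/3}-1<1/2$, it follows that $M_R\le2(1+3R)^RM_{R-1}$.

For $R<32\log2m$, the first case occurs $O(\log m)$ times. The second requires $m<2^R\le m(R+1)$. It therefore occurs $O(\log\log4m)$ times, each at a cost $m^{O(\log\log4m)}$. Multiplying all the factors proves (11).

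*Step 4: discretization.* Let $g$ be a univariate polynomial with at most $m$ terms and degree at most $d$, and let $\|g\|$ be its maximum modulus on $[0,1]$. Markov's inequality gives $|g'|\le2d^2\|g\|$ on this interval.

The Borwein–Erdélyi inequality [22] states that a real exponential sum $G(t)=b_0+\sum_{j=1}^mb_je^{\lambda_jt}$ satisfies
$$|G'(t)|\le\frac{2m-1}{\min(t-a,b-t)}\max_{[a,b]}|G|,\qquad a<t<b.$$
On $[0,2t]$, it gives $|\frac{d}{dt}g(e^{-t})|\le2m\|g\|/t$.

Let $\Gamma$ consist of 0, 1 and the points $e^{-t}$ with
$$t=(4d^2)^{-1}\big(1+1/(4m)\big)^j\le\log(4d^2),\qquad j=0,1,\dots$$
Then $|\Gamma|\le Cm\log2d$ and $\|g\|\le2\|g\|_\Gamma$. Indeed, if a maximizer is within $1/(4d^2)$ of an endpoint, Markov's inequality applies. Otherwise, apply the second inequality between the maximizer and the preceding grid value of $t$.

Take as design the set $X_\infty$ of points of $\Gamma^N$ with at most $r$ active coordinates. It has at most $(1+N|\Gamma|)^r$ elements. Discretizing one active coordinate at a time gives $M_r\le2^r\|f\|_{X_\infty}$. Together with (11), applied to $f_0-\widehat f$, this proves (i).

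(ii) Let $b=\lfloor\log_22d\rfloor$ and $D=2^{b-1}\le d$. On $[0,1]$,
$$1=(1-x)+(x-x^2)+(x^2-x^4)+\dots+(x^{D/2}-x^D)+x^D,$$
which reads $1=(1-x)+x$ when $D=1$. There are $b$ binomials, all non-negative and with maximum at least $1/4$.

Multiply these identities over the $N$ variables and keep the products with exactly $r$ binomial factors. There are $\binom Nrb^r$ of them. Each has $2^r\le2s$ terms and maximum at least $4^{-r}$, and their sum is at most 1. Lemma 2 gives the bound. With $r-1$ binomial factors the products belong to $\mathcal P_s$, which covers sequential schemes. ■

For fixed $s$ and any fixed amplification at least as large as that in (i), the minimal size of a fixed design is thus
$$\Theta\big((N\log2d)^{\lfloor\log_22s\rfloor}\big)=\Theta\big((\log n)^{\lfloor\log_22s\rfloor}\big).$$
Choosing the points sequentially can lower the exponent by at most one.

Theorems 4 and 5 concern the information in the data. They apply to any consistent estimate, including a solution of the $\ell_0$ problem in [1]. Polynomial running time has been proved only under the hypotheses of Theorem 3.

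## VI. Example: Experiment length for sparse Volterra systems

Consider the system
$$\widetilde y_t=f_0(u_{t-1},\dots,u_{t-N})+\nu_t,\qquad u_t\in[0,1],\quad f_0\in\mathcal P_s.$$
Here $\|f_0-\widehat f\|_\infty$ is the worst prediction error over all admissible future inputs. Each time step supplies one datum, so the lower bounds apply to the record length. Open-loop experiments are fixed schemes, and feedback experiments are sequential.

Although consecutive regressors overlap, the order in Theorem 5 is still attained. Delete the leading and trailing ones from each point of $X_\infty$. At most $|\Gamma|(1+N|\Gamma|)^{r-1}$ distinct non-empty words remain, each of length at most $N$. Apply each word in reversed time order, preceded and followed by $N$ ones. Every point of $X_\infty$ then occurs as a regressor, and the input has length at most
$$N+2N|\Gamma|(1+N|\Gamma|)^{r-1}.$$
For fixed $s$, the shortest open-loop experiment achieving the amplification of Theorem 5(i) therefore has length $\Theta((N\log2d)^r)$.

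As a numerical instance, let $N=100$, $d=1$ and $s=32$, so that $s\log_2n=3200$ and $r=6$. For $d=1$, the products in the proof of Theorem 5(ii) have maximum 1. Lemma 2 then gives
$$L\Lambda_\infty\ge\binom{100}{6}>10^9.$$
After any open-loop experiment of one million samples, every estimator has a worst-case prediction error above $1000\,\varepsilon$.

## VII. Conclusions

The worst-case data requirements of sparse polynomial identification have been studied for bounded noise and freely chosen points in the unit cube. In the uniform norm, their order has been determined for fixed designs, fixed sparsity and arbitrary degree. For fixed $p<\infty$ and fixed degree per variable, polynomial data and polynomial noise amplification suffice. Exact basis function selection then takes polynomial time, provided that every true term is polynomially larger than the noise.

The constants in the exponents of Theorems 2–4 are large and have not been optimized. Two questions are left open: whether the amplification in Theorem 5 can be made polynomial in $s$, and whether the exponents in Theorem 4 can be made independent of $d$. Regressors that the experimenter cannot assign, such as past outputs, are covered only by the lower bounds.
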